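# The Optimal Insertion Time into a Small Riccati Terminal Set Is Within One Step of the First Hitting Time at Regular States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time infinite horizon control problem with quadratic cost can be approximated by a free final time transfer into a level set of the Riccati cost. The transfer time is chosen by lengthening a finite horizon problem until its solution first ends in the set. We ask how far this first hitting time $\tau$ is from the optimal time. We prove that the optimal time is $\tau-1$ or $\tau$ in two settings. The first allows a terminal set of any size, provided that the terminal cost satisfies two Bellman inequalities and each finite horizon problem has a single local minimizer. The second covers all sufficiently small Riccati sets for smooth nonlinear systems, under controllability and invertibility assumptions, when the optimal trajectory is unique and nondegenerate. In the second setting, $\tau$ is optimal for at least one fifth of the set sizes on a logarithmic scale, and is not optimal for a positive fraction of them. For ellipsoids arbitrarily close to the Riccati one, finding the optimal time is NP-hard, even for linear systems.

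**Keywords:** Nonlinear control, Free final time, Variable horizon, Terminal set

## I. Introduction

Gul Mohamed, Goyal and Chakravorty [1] approximate an infinite horizon control problem by an optimal transfer into a level set of the Riccati cost, followed by linear regulation. The transfer time is free, and this is why the approximate cost satisfies a stationary Bellman equation outside the set. A free time is an integer decision variable, however. In [1] and its sequel [2] it is found by a sweep: finite horizon problems of increasing length are solved until one of them ends in the terminal set. Both papers state that this first hitting time is the optimal transfer time ([1, Lemma 3], [2, Lemma 2]). Their argument treats the trajectory as landing on the boundary of the set. A discrete-time trajectory usually jumps over the boundary, and the statement fails already for a scalar linear system (Section IV). This leaves open whether the sweep says anything about the optimal time. We give conditions under which it determines that time to within one step.

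Optimization over the horizon has a long history in predictive control, from dual-mode control [3] to mixed-integer formulations [4]. The cost can have many local minima as a function of the horizon, so one normally enumerates horizons or accepts a local search [5]. Recent work makes enumeration cheap for linear quadratic problems without terminal constraints, by sharing Riccati computations among horizons [6], [7], [8]. These methods still evaluate every candidate.

A second line of work studies the sweep itself. For constrained linear systems it recovers the infinite horizon optimum [9], [10]. For nonlinear systems, related adaptive horizon schemes and error estimates appear in [11], [12]. That work compares the finite horizon problem with the infinite horizon problem, whereas we compare it with the free final time problem. To our knowledge, a bound on the distance between the two times has not been proved before. Our results for small terminal sets are limited to unconstrained problems and a fixed, nondegenerate initial state.

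Our main contribution is the reduction of the horizon search to two consecutive candidates (Theorems 1 and 2). We also give a test with the sharp constant $1/5$ for choosing between them in the unconstrained linear case, and we show that a slight change of the terminal ellipsoid makes the search NP-hard. Section II sets up the problem, Section III contains the results and proofs, and Section IV gives examples.

## II. Preliminaries

The infinite horizon optimal control problem (IH-OCP) is
$$J^*(x)=\inf_{\{u_t\}}\sum_{t=0}^\infty c(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t),\quad x_0=x\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The map $f$ is continuous with $f(0,0)=0$, and $c(x,u)=x'Qx+u'Ru$ with $Q,R\succ0$.

This assumption holds throughout. Let $\phi\ge0$ be a continuous terminal cost with $\phi(0)=0$. For $M>0$ put $\Omega_M=\{y:\phi(y)\le M\}$. We consider initial states $x\notin\Omega_M$ from which $\Omega_M$ can be reached. The finite horizon problem (FH-OCP) minimizes
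$$V_T=\sum_{t=0}^{T-1}c(x_t,u_t)+\phi(x_T) \tag{2}$$
with a free endpoint. The free final time problem (FT-OCP) is
$$J^M(x)=M+\min_T F_M(T),\qquad F_M(T)=\inf\Big\{\sum_{t=0}^{T-1}c(x_t,u_t):x_T\in\Omega_M\Big\}. \tag{3}$$
This is the construction of [1], with the endpoint constraint made explicit as in [2]. The minimum is attained, because $c$ is coercive and is bounded away from zero outside $\Omega_M$.

**Definition 1.** An *optimal insertion time* $T^*$ is the time at which some minimizing trajectory of (3) first enters $\Omega_M$. For each $T$, let $y_T$ be the endpoint of an arbitrarily chosen minimizer of (2). The *first hitting time* $\tau$ is the least $T$ with $y_T\in\Omega_M$.

Suppose that $f$ has a stabilizable linearization $(A,B)$ at the origin. Let $P$ be the stabilizing solution of the Riccati equation and $K$ the optimal gain. Put $A_c=A+BK$ and $S=R+B'PB$. We write
$$\bar J(y)=|y|^2=y'Py,\qquad \langle y,z\rangle=y'Pz,\qquad \|v\|_S^2=v'Sv.$$
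Completing the square gives
$$c(y,u)+|Ay+Bu|^2-|y|^2=\|u-Ky\|_S^2. \tag{4}$$
In particular, $A_c$ is a strict contraction for $|\cdot|$.

For $T\le\infty$, let $e_T(d)$ be the least value of $\sum_{j<T}\|v_j\|_S^2$ subject to $\sum_{j<T}A_c^jBv_j=d$, with $e_T(d)=\infty$ if this is infeasible. Then
$$e_T(d)\ge|d|^2,\qquad e_{T+1}(d^+)=\min\{e_T(d)+\|v\|_S^2:\ A_cd+Bv=d^+\}. \tag{5}$$
The inequality follows by summing (4) along a trajectory that starts at zero, and by taking a limit if $T=\infty$. Define
$$\Psi_T(z)=\min_{|y|\le1}\{e_T(y-z)+1-|y|^2\},\qquad \Psi=\Psi_\infty. \tag{6}$$
Finally, define the *excess* $E_M(T)=F_M(T)+M-J^*(x)$. For an unconstrained linear system with $\phi=\bar J$, summing (4) gives
$$E_M(T)=M\,\Psi_T(A_c^Tx/\sqrt M). \tag{7}$$

## III. Solution to the Optimal Insertion Time Problem

### A. Heuristic Idea

The FT-OCP charges $M$ wherever the trajectory lands in $\Omega_M$, so effort spent on going beyond the boundary is wasted. It may pay to work slightly harder and reach the boundary one step sooner.

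To see why larger changes do not pay, fix a horizon and consider the control sequences that end exactly on the level $\phi=M$. They are feasible for (3), so $V_T\ge J^M(x)$ on all of them. They therefore form a barrier in the space of controls. Prolonging an optimal transfer gives a point no higher than the barrier on its inner side. Truncating the transfer gives such a point on its outer side. In each case a local minimizer of the FH-OCP is trapped on that side.

### B. Optimality of the First Hitting Time to Within One Step

In Lemma 1, Theorem 1 and Corollary 1 we allow constraints $(x_t,u_t)\in\mathcal Z$, where $\mathcal Z$ is closed. Local minimizers are taken among admissible control sequences. We use two Bellman inequalities:

- **(B1)** For each $y\in\Omega_M$, some admissible $u$ satisfies $c(y,u)+\phi(f(y,u))\le\phi(y)$.
- **(B2)** For each $y\notin\Omega_M$, every admissible $u$ satisfies $c(y,u)+\phi(f(y,u))\ge\phi(y)$.

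Both hold if $\phi$ solves Bellman's equation.

**Lemma 1.** *Let $T^*$ be an optimal insertion time. Under (B1), the FH-OCP with any horizon $T>T^*$ has a local minimizer with $\phi(x_T)<M$. Under (B2), the FH-OCP with any horizon $T<T^*$ has a local minimizer with $\phi(x_T)>M$.*

*Proof.* Take an optimal transfer that first enters $\Omega_M$ at time $T^*$. It has $V_{T^*}\le J^M(x)$.

If $T>T^*$, prolong it with the controls given by (B1). Then $V_T\le V_{T^*}$. Also $\phi(x_T)<M$, since $\phi$ does not increase and decreases strictly at nonzero states. If $T<T^*$, truncate the transfer. Then $\phi(x_T)>M$, and (B2) gives $V_T\le V_{T^*}$. In either case, call the resulting control sequence $\mathbf u^0$.

Minimize $V_T$ over the closed set $\{\phi(x_T)\le M\}$ in the first case, and over $\{\phi(x_T)\ge M\}$ in the second. The minimum is attained by coercivity and is at most $J^M(x)$. If it equals $J^M(x)$, then $\mathbf u^0$ attains it. If it is smaller, no minimizer has $\phi(x_T)=M$, because such sequences have $V_T\ge J^M(x)$. Hence some minimizer satisfies the endpoint inequality strictly, and it is a local minimizer of the FH-OCP. ∎

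**Theorem 1.** *Suppose that the FH-OCP has exactly one local minimizer for each horizon. Under (B1), every optimal insertion time satisfies $T^*\ge\tau-1$. Under (B2), it satisfies $T^*\le\tau$. If both hold, then $T^*\in\{\tau-1,\tau\}$, and $y_T\in\Omega_M$ exactly when $T\ge\tau$.*

*Proof.* The local minimizers in Lemma 1 are now the global ones. So (B1) gives $y_T\in\Omega_M$ for all $T>T^*$, and (B2) gives $y_T\notin\Omega_M$ for all $T<T^*$. ∎

**Corollary 1.** *Let $f$ be linear and stabilizable, let $\mathcal Z$ be closed and convex, and let $\phi=\bar J$. If $(y,Ky)\in\mathcal Z$ for all $y\in\Omega_M$, then all conclusions of Theorem 1 hold. In particular, $T^*\in\{\tau-1,\tau\}$.*

*Proof.* Identity (4) gives (B1) and (B2), and each FH-OCP is strictly convex. ∎

From now on there are no constraints. The next lemma shows that the earlier candidate can win only if the overshoot is substantial.

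**Lemma 2.** *Let $T\le\infty$, $z^+=A_cz$ and $|z^+|\le1<|z|$. If $\Psi_T(z)\le\Psi_{T+1}(z^+)$, then*
$$1-|z^+|^2\ \ge\ \tfrac15\big(|z|^2-|z^+|^2\big).$$

*Proof.* Let $y=z+d$ attain $\Psi_T(z)$. Put
$$e=e_T(d),\qquad \sigma=1-|z^+|^2,\qquad b=-2\langle z^+,A_cd\rangle .$$
Since $d\neq0$, we have $0<e\le\Psi_T(z)\le\Psi_{T+1}(z^+)\le 1$.

Consider the reversed deviations $y_s=z^+-sA_cd$ for $0\le s\le\frac12$. By (5), $e_{T+1}(y_s-z^+)\le s^2e$. If $|y_s|=1$ for some such $s$, then $\Psi_{T+1}(z^+)\le e/4$, which is impossible. Hence $|y_{1/2}|<1$, and
$$e\le\Psi_{T+1}(z^+)\le \tfrac14e+1-|y_{1/2}|^2\le\tfrac14e+\sigma-\tfrac12b.$$
Thus $\frac34e+\frac12b\le\sigma$.

The quadratic form $\Delta(w)=|w|^2-|A_cw|^2$ is positive definite. We have $\Delta(d)\le e$ by (5). Also $\Delta(y)\le\sigma+b$, because $|y|\le1$ and $|A_cy|^2\ge|z^+|^2-b$. The triangle and Cauchy–Schwarz inequalities give
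$$\Delta(z)\le\big(\sqrt e+\sqrt{\sigma+b}\big)^2\le\big(\tfrac43+2\big)\big(\tfrac34e+\tfrac12(\sigma+b)\big)\le5\sigma.\qquad∎$$

**Corollary 2.** *Let $f$ be linear and stabilizable, let $\phi=\bar J$, and put $m_T=|A_c^Tx|^2$. If $M-m_\tau<\frac15(m_{\tau-1}-m_\tau)$, then $T^*=\tau$. The constant $\frac15$ cannot be increased.*

*Proof.* Here $y_T=A_c^Tx$. Combine Corollary 1, (7) and Lemma 2. Example 2 below proves sharpness. ∎

### C. Small Riccati Sets for Nonlinear Systems

We now take $\phi=\bar J$ and a nonlinear $f$. Both Bellman inequalities may then fail, and the FH-OCP may have many local minimizers. We show that the conclusion survives when $M$ is small.

**Assumption 2.** The map $f$ is $C^2$, the pair $(A,B)$ is controllable, and $J^*$ is finite everywhere.

**Assumption 3.** The matrix $A$ is invertible, and $f(y,0)=0$ only for $y=0$.

Assumption 3 holds whenever $f$ comes from sampling a smooth differential equation. It makes $A_c=(I+BR^{-1}B'P)^{-1}A$ invertible. By controllability, $e_N$ is a positive definite quadratic form for $N\ge n$, and $e_N\to e_\infty$. In particular $\Psi$ is continuous.

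**Definition 2.** A state $x$ is *regular* if there are an optimal trajectory $(x_t^*,u_t^*)$ of (1) and a constant $\gamma>0$ such that every trajectory from $x$ satisfies
$$\sum_t c(x_t,u_t)\ge J^*(x)+\gamma\sum_t c(x_t-x_t^*,u_t-u_t^*). \tag{8}$$

This says that the optimum is unique and nondegenerate. Theorem 3 gives a class of systems for which almost every state is regular.

Until Theorem 3, we suppose that Assumptions 2 and 3 hold and fix a regular state $x\ne0$. The *regret* of a $T$-step trajectory is
$$\rho=\sum_{t<T}c(x_t,u_t)+J^*(x_T)-J^*(x)=\sum_{t<T}r(x_t,u_t),$$
where $r(y,u)=c(y,u)+J^*(f(y,u))-J^*(y)\ge0$. Appending a nearly optimal tail and using (8) gives
$$|x_t-x_t^*|^2\le C\rho\quad(t\le T),\qquad \|u_t-u_t^*\|^2\le C\rho\quad(t<T). \tag{9}$$
Here and below, $C$ denotes constants that do not depend on $T$ or $M$.

**Lemma 3.** *Let $z^+=A_cz$.*

*(a) If $|z^+|\ge1$, then $\Psi(z^+)<\Psi(z)$.*

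*(b) If $0<|z|\le1$, then $\Psi(z)<\Psi(z^+)$.*

*(c) For all $z$, $(1-|z|)^2\le\Psi(z)\le C(1-|z|)^2$.*

*Proof.* Write $e=e_\infty$.

(a) Let $y=z+d$ attain $\Psi(z)$. Then $d\ne0$ and $|A_cy|<1$. Choose $s\in[0,1)$ with $|z^++sA_cd|=1$. By (5), $\Psi(z^+)\le s^2e(d)<\Psi(z)$.

(b) Let $y^+$ attain $\Psi(z^+)$. By (5), we can write $y^+-z^+=A_cd+Bv$ with $e(y^+-z^+)=e(d)+\|v\|_S^2$. Put $y=z+d$. Identity (4) gives
$$\Psi(z^+)=e(d)+1-|y|^2+c(y,Ky+v).$$
If $0<|y|\le1$, the right side exceeds $\Psi(z)$. If $y=0$, it is at least $1>1-|z|^2\ge\Psi(z)$. If $|y|>1$, choose $s\in[0,1)$ with $|z+sd|=1$. Then $\Psi(z)\le s^2e(d)<e(d)\le\Psi(z^+)$.

(c) For $|y|\le1$, (5) bounds the objective in (6) below by $|z|^2-2|y||z|+1\ge(1-|z|)^2$. For the upper bound, take the point of the unit sphere nearest to $z$. ∎

The estimates in the next lemma are of a familiar type [11], [12]. We include the proof for completeness.

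**Lemma 4.** *(a) As $y\to0$, both $J^*(y)$ and the cost of the feedback $u_t=Kx_t$ from $y$ equal $|y|^2+O(|y|^3)$. For the feedback, this also holds for the cost (2), uniformly in $T$. Near $(0,0)$,*
$$r(y,u)=\|u-Ky\|_S^2+O\big(c(y,u)^{3/2}\big). \tag{10}$$

*(b) We have $x_T^*\ne0$ and $y_T\ne0$ for all $T$, and $x_{T+1}^*=A_cx_T^*+o(|x_T^*|)$ as $T\to\infty$.*

*(c) As $T\to\infty$, the minimizers of (2) have regret $O(|x_T^*|^3)$ and satisfy $y_T=x_T^*+o(|x_T^*|)$, uniformly over the choice of minimizer.*

*Proof.* (a) Replacing $Ay+Bu$ by $f(y,u)$ in (4) introduces an error $O(c^{3/2})$ near the origin. Along a trajectory from $y$ with small stage costs $c_t$, we therefore have
$$\sum_{t<T}c_t+|x_T|^2=|y|^2+\sum_{t<T}\|u_t-Kx_t\|_S^2+O\Big(\sum_{t<T}c_t^{3/2}\Big).$$
Under the feedback $K$, small states decay geometrically, which gives the claims about its cost. Every trajectory of total cost at most $2|y|^2$ has $\sum c_t^{3/2}=O(|y|^3)$, which gives the lower bound on $J^*$. Equation (10) follows.

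(b) Suppose that a minimizer of (1) or (2) has $x_t=0$ with $t\ge1$. Replace $u_{t-1}$ by a nearby $u$ and continue with the feedback $K$. The cost from time $t$ onward is then $O(\|u-u_{t-1}\|^2)$. Optimality forces $Ru_{t-1}=0$. Hence $f(x_{t-1},0)=0$, and so $x_{t-1}=0$. By induction $x=0$, a contradiction.

For the expansion, note that $r(x_T^*,u_T^*)=0$ and $c(x_T^*,u_T^*)\le J^*(x_T^*)=O(|x_T^*|^2)$. So (10) gives $u_T^*=Kx_T^*+o(|x_T^*|)$.

(c) Comparing a minimizer of (2) with the truncated optimal trajectory gives
$$\rho+|y_T|^2-J^*(y_T)\le|x_T^*|^2-J^*(x_T^*).$$
In particular, the optimal values of (2) are bounded. The minimizer therefore visits a state with $|x_t|^2\le C/T$. Comparing with the feedback $K$ from that state shows that $y_T\to0$. Now (9) and (a) give
$$C^{-1}|y_T-x_T^*|^2\le\rho\le C\big(|y_T|^3+|x_T^*|^3\big).$$
Since both points tend to zero, $|y_T|\le2|x_T^*|$ for large $T$. Both claims follow. ∎

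Put $m_T=|x_T^*|^2$. By Lemma 4(b), there is $\kappa>0$ such that
$$\kappa\le m_{T+1}/m_T\le1-\kappa\quad\text{for all large }T. \tag{11}$$
We next show that, at the scale of the terminal set, the excess depends only on the linearization.

**Lemma 5.** *If $M_k\to0$, $T_k\to\infty$ and $x_{T_k}^*/\sqrt{M_k}\to z$, then $E_{M_k}(T_k)/M_k\to\Psi(z)$.*

*Proof.* We drop the index $k$. The excess $E_M(T)$ is the minimum, over $T$-step trajectories ending in $\Omega_M$, of
$$\rho+M-J^*(x_T)=\rho+M-|x_T|^2+O(M^{3/2}). \tag{12}$$
For each fixed $N$, Lemma 4(b) gives $x_{T-N}^*/\sqrt M\to A_c^{-N}z$.

*Upper bound.* Fix $N\ge n$ and $|y|<1$, and let $v_0,\dots,v_{N-1}$ attain $e_N(y-z)$. Follow the optimal trajectory until time $T-N$, and then apply $u_t=Kx_t+\sqrt M\,v_{T-1-t}$. Then $x_T/\sqrt M\to y$, so the trajectory is eventually feasible. By (10), $\rho/M\to e_N(y-z)$. Letting $N\to\infty$ and taking the infimum over $y$ gives $\limsup E_M(T)/M\le\Psi(z)$.

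*Lower bound.* Take minimizers of (12) along a subsequence that realizes the lower limit. They have $\rho=O(M)$. We may assume that $\rho/M\to\bar\rho$ and $x_T/\sqrt M\to y$, where $|y|\le1$.

Fix $N\ge n$. By (9), along a further subsequence, the last $N$ steps divided by $\sqrt M$ converge to a trajectory of the linearized system. This trajectory runs from $A_c^{-N}z+d_N$ to $y$, where $|d_N|$ is bounded independently of $N$. Discarding the earlier terms $r\ge0$ and using (10), we get
$$\bar\rho\ge e_N(y-z-A_c^Nd_N).$$
Letting $N\to\infty$ gives $\bar\rho\ge e_\infty(y-z)$. By (12), the lower limit is at least $\Psi(z)$. ∎

The *lower logarithmic density* of a set $\mathcal S$ of levels $M$ is
$$\liminf_{\epsilon\to0}\ \frac1{\log(1/\epsilon)}\int_{\mathcal S\cap[\epsilon,1]}\frac{dM}M .$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $\phi=\bar J$, and let $x\ne0$ be regular.*

*(a) For all sufficiently small $M$, every optimal insertion time is $\tau-1$ or $\tau$.*

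*(b) As $M\to0$,*
$$J^M(x)=J^*(x)+M\min\big\{\Psi(y_{\tau-1}/\sqrt M),\ \Psi(y_\tau/\sqrt M)\big\}+o(M).$$

*(c) On a set of levels of lower logarithmic density at least $1/5$, the only optimal insertion time is $\tau$. On a set of positive lower logarithmic density, the only one is $\tau-1$.*

*Proof.* (a) Suppose that the claim fails along a sequence $M_k\to0$, with optimal insertion times $T_k$. Stop the infinite horizon optimal trajectory when it first enters $\Omega_{M_k}$. By (11), its squared norm there is at least $\kappa M_k$. So (12) gives
$$E_{M_k}(T_k)\le(1-\kappa+o(1))M_k .$$
The optimal transfers thus have regret $O(M_k)$, and (9) gives $|x_{T_k}^*|=O(\sqrt{M_k})$. Since $x_t^*$ never vanishes, $T_k\to\infty$.

Pass to a subsequence with $x_{T_k}^*/\sqrt{M_k}\to z$. Applying Lemma 5 at the times $T_k$ and $T_k\pm1$ yields
$$\Psi(z)\le1-\kappa,\qquad\Psi(z)\le\Psi(A_cz),\qquad\Psi(z)\le\Psi(A_c^{-1}z).$$
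By Lemma 3, these imply $z\ne0$ and
$$|A_cz|<1<|A_c^{-1}z|.$$

By Lemma 4(c), the left inequality gives $y_{T_k+1}\in\Omega_{M_k}$ for large $k$. Hence $\tau\le T_k+1$.

Choose $\epsilon>0$ with $(1-\epsilon)|A_c^{-1}z|>1$. By Lemma 4(c) and (11), there is a fixed $T_0$ such that, for large $k$ and $T_0\le T<T_k$,
$$|y_T|\ge(1-\epsilon)|x_T^*|\ge(1-\epsilon)|x_{T_k-1}^*|>\sqrt{M_k}.$$
The endpoints of all minimizers with $T<T_0$ form a compact set that does not contain zero. They too lie outside $\Omega_{M_k}$ for large $k$. Hence $\tau\ge T_k$, and we have a contradiction.

(b) By (a), $J^M(x)-J^*(x)=\min\{E_M(\tau-1),E_M(\tau)\}$. We have $\tau\to\infty$, and both $x_\tau^*/\sqrt M$ and $x_{\tau-1}^*/\sqrt M$ stay bounded. Apply Lemmas 4(c) and 5 along convergent subsequences.

(c) Write $M=m_{T+1}+\theta(m_T-m_{T+1})$, with $\theta$ in a compact interval $I\subset(0,1)$. For large $T$, Lemma 4 and (11) give $\tau=T+1$, as in (a). Any limit $(z,\theta)$ of the pairs $(x_T^*/\sqrt M,\theta)$ satisfies, with $z^+=A_cz$,
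$$1-|z^+|^2=\theta(|z|^2-|z^+|^2)\ge\theta\kappa,\qquad 0<|z|^2-1\le(1-\theta)/\kappa.$$
If $I\subset(0,\frac15)$, Lemma 2 gives $\Psi(z^+)<\Psi(z)$. If $I$ is close enough to $1$, Lemma 3(c) gives $\Psi(z)<\Psi(z^+)$. By Lemma 5 and compactness, for all large $T$ and all $\theta\in I$, the only optimal insertion time is $\tau$ in the first case and $\tau-1$ in the second.

The intervals $[m_{T+1},m_T]$ have bounded logarithmic length. On each of them, the density of $dM/M$ is decreasing and varies by a factor of at most $1/\kappa$. So $I=[\epsilon,\frac15-\epsilon]$ carries a fraction at least $\frac15-2\epsilon/\kappa$ of the measure, for every small $\epsilon$. Any $I$ carries a fraction at least $\kappa$ times its length. Both density claims follow. ∎

Solving the FT-OCP exactly can give a worse controller than the sweep does.

**Corollary 3.** *Under the hypotheses of Theorem 2, continue each transfer with the feedback $u_t=Kx_t$. The FH-OCP solution with horizon $\tau$ then has infinite horizon cost $J^*(x)+O(M^{3/2})$. There is $c_0>0$ such that, on a set of levels of positive lower logarithmic density, every FT-OCP solution has infinite horizon cost at least $J^*(x)+c_0M$.*

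*Proof.* By Lemma 4(a), the cost is $J^*(x)+\rho+O(M^{3/2})$ in both cases. For the sweep, $\rho=O(M^{3/2})$ by Lemma 4(c). For the second family of levels in the proof of Theorem 2(c), we have $T^*=T$ and $m_T\ge(1+(1-\theta)\kappa)M$. Since $|x_T|^2\le M$, (9) bounds $\rho/M$ away from zero. ∎

We now show that regularity is typical for a class of systems. The proof adapts the standard argument that relates semiconcavity to conjugate points [13].

**Theorem 3.** *Let Assumptions 1 and 2 hold with $f(y,u)=a(y)+Bu$, where the Jacobian $Da(y)$ is invertible for every $y$. Then almost every state is regular.*

*Proof.* Regard trajectories $w=(x_t,u_t)_{t\ge0}$ as points of $\ell^2$, with $\|w\|^2=\sum_tc(x_t,u_t)$.

*Charts.* Near a trajectory $\bar w\in\ell^2$, set $x_0=y$ and $u_t=\bar u_t+K(x_t-\bar x_t)+v_t$. The map $(x_t)\mapsto(a(x_t))$ is $C^2$ on $\ell^2$. The linearized recursion is boundedly solvable on $\ell^2$, because $Da(\bar x_t)+BK\to A_c$. By the implicit function theorem, $(y,v)$ is a $C^2$ chart for the trajectories near $\bar w$. In particular, $J^*$ is upper semicontinuous.

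*Compactness.* Let trajectories $w^k$ have initial states tending to $x$, with $\limsup\|w^k\|^2\le J^*(x)$. A subsequence converges weakly, hence coordinatewise, to a trajectory from $x$. That trajectory must be optimal and the norms must converge, so the convergence is strong.

Optimal trajectories therefore exist, and those from states near $x$ lie in finitely many charts. Near $x$, the function $J^*$ is thus an infimum of functions with uniformly bounded second derivatives, so it is locally semiconcave. Alexandrov's theorem states that such a function has a second order expansion almost everywhere [13]. Fix a point $x$ where it does. For some $p$ and $C$, and all $y$ near $x$,
$$J^*(y)\ge J^*(x)+p'(y-x)-C\|y-x\|^2.$$

*Uniqueness.* An optimal trajectory $w^*$ from $x$ locally minimizes $\|w\|^2-p'(x_0-x)+C\|x_0-x\|^2$ among trajectories with a free initial state. Hence there are multipliers $(p_t)\in\ell^2$ with
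$$p_0=p,\qquad p_t=2Qx_t^*+Da(x_t^*)'p_{t+1},\qquad2Ru_t^*+B'p_{t+1}=0.$$
These equations determine $p_{t+1}$, $u_t^*$ and $x_{t+1}^*$ from $(x_t^*,p_t)$. So $w^*$ is unique.

*Nondegeneracy.* Let $H_t$ be the Hessian of $y\mapsto p_{t+1}'a(y)$ at $x_t^*$. On solutions $\delta=(\xi_t,\upsilon_t)\in\ell^2$ of $\xi_{t+1}=Da(x_t^*)\xi_t+B\upsilon_t$, define
$$q(\delta)=\|\delta\|^2+\tfrac12\sum_t\xi_t'H_t\xi_t.$$
The second order necessary condition gives $q(\delta)+C\|\xi_0\|^2\ge0$. Since $H_t\to0$, the sum is a compact quadratic form. So on the subspace $\{\xi_0=0\}$, either $q$ is coercive or it vanishes at some $\delta\ne0$.

In the latter case, $\delta$ minimizes $q+C\|\xi_0\|^2$ over all linearized trajectories. There are then multipliers with
$$\pi_0=0,\qquad\pi_t=(2Q+H_t)\xi_t+Da(x_t^*)'\pi_{t+1},\qquad2R\upsilon_t+B'\pi_{t+1}=0.$$
Induction from $\xi_0=\pi_0=0$ gives $\delta=0$, a contradiction.

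So $q$ is coercive, and the second order sufficient condition gives (8) in a neighborhood of $w^*$. By compactness and uniqueness, trajectories from $x$ outside that neighborhood cost at least $J^*(x)+\epsilon$ for some $\epsilon>0$. Since $\|w-w^*\|^2\le2\|w\|^2+2J^*(x)$, they also satisfy (8) after $\gamma$ is decreased. ∎

### D. An Alternative Terminal Set

Predictive control usually requires only (B1) of a terminal cost. We show that this is not enough to locate the optimal time efficiently, unless P = NP. The encoding of truth assignments by residues modulo primes is due to Stockmeyer and Meyer [14].

**Theorem 4.** *Fix a rational $\epsilon\in(0,1)$. Finding an optimal insertion time, written in binary, is NP-hard for unconstrained controllable linear systems with rational data and $\phi(y)=y'\Pi y$. This remains true when $P\preceq\Pi\preceq(1+\epsilon)P$ and (B1) holds.*

*Proof.* Take a 3-CNF formula with $\ell$ clauses. Assign the $i$th prime to the $i$th variable, and let $L$ be the product of these primes. An integer $T$ encodes the assignment in which a variable is true exactly when its prime divides $T$. Every assignment occurs among any $L$ consecutive integers. Let $\nu(T)$ be the number of clauses that $T$ falsifies.

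For each clause, take a cyclic shift whose length is the product of the primes in that clause. Let $U$ be the direct sum of these shifts. Let $x$ have a single $1$ in position zero of each block. Let $W$ be the diagonal $0$–$1$ matrix that marks, in each block, the residues falsifying the clause. Then $\|x\|^2=\ell$ and $\|WU^Tx\|^2=\nu(T)$. Put
$$\delta=\frac{\epsilon}{2000\,\ell L^2},\quad\alpha=1-\delta,\quad\beta=\frac{\epsilon\delta}4,\qquad A=U,\quad B=I,\quad Q=\delta I,\quad R=\frac\alpha\delta I.$$
All data have polynomial size. Direct substitution gives $P=I$, $A_c=\alpha U$ and $e_T(d)=|d|^2/g_T$, where $g_T=(1-\alpha^{2T})/(1+\alpha)\le1$.

Let $\mu=1+\epsilon/2$, $\Pi=\mu(I+\beta W)$ and $M=\mu\ell/4$. Then $I\preceq\Pi\preceq(1+\epsilon)I$. Condition (B1) holds with $u=Ky$, because $\mu\alpha^2(1+\beta)+1-\alpha^2\le\mu$. With $z_T=\alpha^TU^Tx$, identity (4) gives
$$h(T):=F_M(T)-\tfrac34\ell=\min\Big\{\frac{|y-z_T|^2}{g_T}+\frac\ell4-|y|^2:\ |y|^2+\beta|Wy|^2\le\frac\ell4\Big\}.$$

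Suppose that $h(T)<\beta/100$, and let $y$ be a minimizer. Then $|y-z_T|<0.1$, $|Wy|<0.1$ and $\ell/4-|y|^2<0.01$. Hence $\alpha^T\sqrt{\nu(T)}=|Wz_T|<0.2$. If $\nu(T)\ge1$, this gives $|y|<0.3\sqrt\ell$, which contradicts $\ell/4-|y|^2<0.01$. So $\nu(T)=0$.

Conversely, suppose that the formula is satisfiable. Among the first $L$ times with $\alpha^T\le\frac12$, choose one with $\nu(T)=0$. Then $\frac12-\alpha^T\le L\delta$ and $g_T\ge\frac38$. The feasible point $y=\frac12U^Tx$ gives
$$h(T)\le\tfrac83\ell(L\delta)^2=\epsilon\delta/750<\beta/100.$$
Thus, if the formula is satisfiable, every optimal insertion time encodes a satisfying assignment. Optimal times have polynomially many bits, since $J^M(x)=O(\ell)$ and each step outside $\Omega_M$ costs at least $\delta\ell/8$. ∎

### E. Discussion

*Computational effort:* When all hypotheses of Theorem 1 hold, the test $y_T\in\Omega_M$ is monotone in $T$. Doubling and bisection find $\tau$ from $O(1+\log\tau)$ finite horizon problems. Two endpoint constrained problems then solve the FT-OCP exactly. In Corollary 1 all of these problems are convex.

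*Inexact terminal costs:* Multiplying $\phi$ and $M$ by the same positive number changes neither $\Omega_M$ nor $T^*$. The two halves of Theorem 1 can therefore be used with different multiples of $\phi$. Given uniqueness of local minimizers, a multiple satisfying (B1) bounds $T^*$ from below, and a multiple satisfying (B2) bounds it from above.

*Which solution to apply:* The exact FT-OCP solution is the one needed if the aim is the function $J^M$. If the aim is a low infinite horizon cost, Corollary 3 favors the sweep. The exact solution distorts the trajectory to avoid an overshoot that the original problem does not penalize.

## IV. Examples

The following examples are computed exactly.

**Example 1 (both candidates occur).** Let $x_{t+1}=x_t+u_t$ and $c=\frac12x^2+u^2$. Then $P=1$ and $A_c=\frac12$. For $\phi=\bar J$ and $M=1$ we obtain:

| $x$ | $y_1$ | $y_2$ | $\tau$ | $F_M(1)$ | $F_M(2)$ | $T^*$ |
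|---|---|---|---|---|---|---|
| 2.4 | 1.2 | 0.6 | 2 | 4.84 | 5.016 | 1 |
| 3 | 1.5 | 0.75 | 2 | 8.5 | 8.1 | 2 |

Here $\Psi(z)=\frac32(1-|z|)^2$ for $|z|\ge\frac13$. For $1<|z|\le2$, we have $\Psi(z)<\Psi(z/2)$ exactly when $|z|<\frac43$.

The system $x_{t+1}=\frac14(3x_t+\sin x_t)+u_t$ has the same linearization, and Theorems 2 and 3 apply to it. For almost every $x$, the first hitting time fails to be optimal on a set of levels of logarithmic density $\log_2\frac43\approx0.415$. The ratio $(J^M(x)-J^*(x))/M$ has lower limit $0$ and upper limit $\frac16$.

**Example 2 (the constant $1/5$ is sharp).** Consider the stabilizable system
$$(x^1,\dots,x^5)\mapsto(x^4+u,\ x^5+\epsilon u,\ x^2,\ 0,\ 0),$$
with $Q=\operatorname{diag}(1,\epsilon^3,1,1,1)$ and $R=\epsilon^3$. When $x^4=x^5=0$, the optimal control is zero and $\bar J=(x^1)^2+(1+\epsilon^3)(x^2)^2+(x^3)^2$. Hence $S=(1+\epsilon^3)(1+\epsilon^2)$.

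Put $u^*=-1-6/\epsilon^3$ and $x=(0,0,0,5-u^*,\epsilon^{-1}-\epsilon u^*)$. Then $Kx=u^*$ and $A_cx=(5,\epsilon^{-1},0,0,0)$. So $m_2=\epsilon^{-2}$ and $m_1-m_2=25+\epsilon$. Fix $\sigma\in(5,25)$ and let $M=m_2+\sigma$, so that $\tau=2$.

Write $v_t=u_t-Kx_t$ and let $\epsilon\to0$. The choice $v_0=-2$ gives $\bar J(x_1)=m_2+5+o(1)<M$. Some $v_0\in(-2,0)$ therefore lands on the boundary, and $E_M(1)\le4+o(1)$. Every two-step transfer has excess
$$(S-\epsilon^2)v_0^2-2v_0+\epsilon^3v_1^2+\sigma\ \ge\ \sigma-1>4.$$
So $T^*=1$ for small $\epsilon$, while the overshoot ratio $\sigma/(25+\epsilon)$ can be arbitrarily close to $\frac15$.

**Example 3 (regularity cannot be dropped).** Keep the cost of Example 1. Let $k$ be a positive integer. Choose a smooth, bounded, positive function $g$ with $u^2+g(u)^2\ge1$ everywhere, and with equality for $u^2\le1-4^{-k}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $(2,4)$, with $\chi(3)=1$. Put
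$$f(y,u)=(1-\chi(y))(y+u)+\chi(y)g(u).$$
Assumptions 1–3 hold. Visiting $|y|>2$ costs more than $2$, so $J^*(y)\ge\min(y^2,2)$, with $J^*(y)=y^2$ for $|y|\le1$.

From $x=3$, every first state $x_1\in[2^{-k},1]$ therefore lies on an optimal trajectory. For $M<4^{-k}$ all excesses are nonnegative, and $E_M(T)=0$ whenever $2^{T-1}\sqrt M\in[2^{-k},1]$. Thus there are at least $k$ optimal insertion times, however small $M$ is.

**Example 4 (pendulum).** Consider the Euler discretization about the upright position,
$$\theta^+=\theta+h\omega,\qquad\omega^+=\omega+h(\sin\theta+u),\qquad0<h<1.$$
Its linearization is controllable, and every state can be steered to the origin in two steps. The drift has Jacobian determinant $1-h^2\cos\theta>0$ and vanishes only at the origin. Theorem 2 therefore applies at almost every initial state, for all $Q,R\succ0$.

## V. Conclusion

The first hitting time need not solve the free final time problem, but under the hypotheses of Theorem 1 or Theorem 2 it is late by at most one step. For small Riccati sets and regular states, a function of the linearization gives the leading approximation error, and each of the two candidates wins for a positive fraction of levels. For nearby ellipsoids the search is NP-hard. It remains open to give an explicit threshold on $M$ in Theorem 2, and to treat systems whose linearization is not controllable.
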